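\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Rmac}{\mathcal{R}_{MAC}}
\newcommand{\Cid}{C_{\mathrm{id}}}
\newcommand{\Cvl}{C_{\mathrm{id}}^{\mathrm{vl}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\IEEEQED}{\IEEEQEDopen}

\begin{document}

\title{Variable Length Codes Can Exceed the Block Code Capacity of a Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A variable length code for a memoryless multiple-access channel has infinite codewords and no feedback, and its rate is measured against the expected decoding time. We show that such codes can operate outside the block code capacity region, even when all messages are decoded at the same instant and without error, and we find the largest possible gain for large messages. For $K$ users with a common decoding time, as the messages grow and the error probability vanishes, the sum rate is at most the harmonic mean of the sum capacity and of the sum of the individual capacities. The gain is thus at most $2K/(K+1)$. Finite channels approach this factor, and one channel with countable alphabets attains it with arbitrarily long codes. On a fixed finite channel, long codes gain nothing if the encoders may differ. If all transmitters must use the same encoder, long codes can gain on finite channels too. A second harmonic mean bound then holds, and it is tight for suitable channels as $K$ grows. On the two-user collision channel with long packets, the throughput of identical encoders rises from $1/2$ to at least $6/11$.
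\end{abstract}

\section{Introduction}
This paper asks how much is gained, over a multiple-access channel, by letting the receiver choose when to decode. Each transmitter sends an infinite codeword that depends on its own message alone. The receiver listens up to a stopping time $N$, and a message taken from a set of size $M$ is credited with the rate $\log M/E[N]$.%
\footnote{This is also the throughput of an incremental redundancy protocol in which one common acknowledgment moves all transmitters to their next messages.}
The setting is that of Musy \cite{Musy}, who also allows a different decoding time for each message.

For a single user, nothing is gained at vanishing error probability, and an error probability $\epsilon$ multiplies the capacity by $1/(1-\epsilon)$ \cite{Burn76,PPV11}. It is natural to expect the same with several users, as long as they are decoded together. In \cite{Musy} it is argued that a common decoding time gives exactly the block code region of Ahlswede \cite{Ahl71} and Liao \cite{Liao72}, and this statement is a special case of the main outer bound of that paper \cite[Th.~3]{Musy}. Trillingsgaard and Popovski \cite{TP14} later gave achievability bounds for discrete channels, without a matching converse. Truong and Tan \cite{TT18} proved that, on the Gaussian channel with an expected energy constraint, the region is the block code region multiplied by $1/(1-\epsilon)$.

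The expectation fails on a very small channel. Let both inputs lie in $\mathbb{Z}_3$. Let the output be their common value when they agree, and an erasure otherwise. The sum capacity is below $1.52$ bits (Section \ref{sec:tern}). Give each user three messages, and at time $i$ let the users send $w_1$ and $w_2+i$. They agree at exactly one of the times $1,2,3$, and at that time the receiver learns both messages. Thus $E[N]=2$, there are no errors, and the sum rate is $\log_2 3>1.58$ bits.

The reason is that the inputs, although independent, are dependent given that the receiver is still listening. In the example they are certain to agree at time $3$. Feedback is known to enlarge the region by creating dependence between the inputs \cite{GW75}. Here the stopping rule creates it, while the transmitters learn nothing.

Our main result determines how large this effect can be for large messages. Consider $K$ users, a common decoding time, and a memoryless channel with countable alphabets. Let $C$ be its sum capacity, assumed positive and finite, and let $B$ be the sum of the capacities of the individual links. We show that long codes with error probability $\epsilon$ have sum rate at most
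\begin{equation}\label{eq:main}
\frac{2}{(1-\epsilon)^2/C+(1-\epsilon)/B}.
\end{equation}
For $\epsilon=0$ this is the harmonic mean of $C$ and $B$, and the whole region lies within $2K/(K+1)$ times the block code region. The remainder term is uniform over channels. We then construct finite channels on which zero-error codes approach this factor, and a single countable channel on which long codes attain \eqref{eq:main} at each of $\epsilon=0,1/K,\dots,(K-1)/K$. So, for large messages and vanishing error, the largest gain with two users is exactly $4/3$. If messages of any size are allowed, the best factor valid for all $K$ is exactly $2$.

On a fixed finite channel, the wringing method of Dueck \cite{Dueck81} and Ahlswede \cite{Ahl82} shows that long codes gain nothing, and we deduce that every achievable rate outside the block code region is approached by zero-error codes. This changes when the transmitters cannot agree on their roles. Coding without agreement is the second theme of \cite{Musy}. We take it in the strong sense of \cite{Pol17,YKE21}, where all transmitters use one encoder. Long variable length codes can then beat all block codes on a fixed finite channel, for instance the two-user collision channel with packets of at least $35$ bits. The gain again obeys a harmonic mean bound.

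Section II contains the definitions. The outer bound is proved in Section III, and Section IV complements it for codes of arbitrary size and for finite channels. Section V gives the codes that leave the block code region and meet the outer bound. Section VI treats identical encoders.

\section{Definitions}
There are $K\ge2$ transmitters. The channel is memoryless, with countable alphabets $\mathcal{X}_1,\dots,\mathcal{X}_K,\mathcal{Y}$ and transition law $p(y|x)$, where $x=(x_1,\dots,x_K)$. It is {\em finite} if all its alphabets are. Logarithms are natural, $h$ is the binary entropy function, and $z^+=\max(z,0)$. We write $X_J$, $X_{\le j}$, $X_{>j}$ and $X_{-k}$ for the coordinates that belong to $J$, are at most $j$, exceed $j$, and differ from $k$.

The messages $W_k$ are independent and uniform on sets of sizes $M_k$, and $W=(W_1,\dots,W_K)$. A {\em variable length code} consists of encoders $\{x_{ki}(W_k)\}_{i\ge1}$, a stopping time $N\ge1$ of the outputs $\{Y_i\}_{i\ge1}$ with finite mean, and a decoder $\hat W=g(Y^N)$. Its error probability is $P_e=\Pr(\hat W\ne W)$, and its rates are $\log M_k/E[N]$.

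\begin{definition}
A tuple $R\in\mathbb{R}_+^K$ is {\em achievable} if there is a sequence of codes with rates at least $R$ and $P_e\to0$. The closure of the set of achievable tuples is denoted by $\mathcal{C}$.
\end{definition}

For two users and a finite channel, $\mathcal{C}$ is the region called $\mathcal{C}_{1,1}$ in \cite{Musy}. A single zero-error code is enough to make a tuple achievable, so we also consider a more demanding notion.

\begin{definition}
For $0\le\epsilon<1$, a tuple $R$ is {\em $\epsilon$-achievable by long codes} if there is a sequence of codes with rates at least $R$, $\limsup P_e\le\epsilon$ and $E[N]\to\infty$. The closure of the set of these tuples is denoted by $\mathcal{C}^\infty_\epsilon$.
\end{definition}

The block code capacity region $\Rmac$ is the closed convex hull of the tuples that satisfy $\sum_{k\in J}R_k\le I(X_J;Y|X_{J^c})$ for all $J$, for some independent inputs with finite support \cite{Ahl71,Liao72}. We assume throughout that the sum capacity is positive and finite. Clearly $\Rmac\subseteq\mathcal{C}^\infty_0\subseteq\mathcal{C}$.

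Regions will be compared through weighted sums. Given positive weights, we scale them and number the users so that $1=\mu_1\ge\dots\ge\mu_K>0$. Put $\nu_j=\mu_j-\mu_{j+1}$, with $\mu_{K+1}=0$, so that $\sum_j\nu_j=1$. For an input law $P$ with finite support let
\[
F(P)=\sum_{j=1}^K\nu_j\,I(X_{\le j};Y|X_{>j}).
\]
With suprema taken over product laws, define
\begin{gather*}
C=\sup_P F(P)=\max_{R\in\Rmac}\sum_k\mu_kR_k,\\
C_k=\sup_P I(X_k;Y|X_{-k}),\qquad B=\sum_k\mu_kC_k.
\end{gather*}
The two expressions for $C$ agree because the corner point $R_k=I(X_k;Y|X_{>k})$ has weighted sum $F(P)$. Note that $I(X_k;Y|X_{-k})\le C_k$ for dependent inputs as well. Since $C_k$ is the largest value of $R_k$ in $\Rmac$,
\begin{equation}\label{eq:CB}
C\le B\le KC.
\end{equation}
The size of a code is measured by
\[
L=\sum_k\mu_k\log M_k=\sum_j\nu_jL_j,\qquad L_j=\sum_{k\le j}\log M_k.
\]
When all weights equal $1$, the quantities $C$ and $B$ are those of the introduction.

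\section{Outer Region}
The proof treats each message tuple as a job that needs $L$ nats of service. On average over the tuples, the channel serves at a rate of at most $C$. It may favor some tuples, but very few are served much faster than $B$. As there is no feedback, the service of a tuple is fixed in advance and continues whether or not the receiver has stopped. Three lemmas make this precise.

The first is a scheduling inequality. Its form resembles the bound of Eastman, Even and Isaacs for parallel machines \cite{EEI64}, but here a job may finish early by chance.

\begin{lemma}\label{lem:sched}
Let $W$ take finitely many values, let $T$ be a positive integer, and let $L,c,\beta>0$ and $\eta\ge0$. Suppose that the numbers $a_w\in[0,1]$, $S_w(t)\in[0,1]$ and $\lambda_w(t)\ge0$ satisfy, for all $w$ and $1\le t\le T$,
\begin{align}
\sum_{s<t}\lambda_w(s)&\ge L\big(a_w-S_w(t)\big),\label{eq:i}\\
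\sum_{s=1}^T\lambda_w(s)S_w(s)&\ge La_w,\label{eq:ii}
\end{align}
as well as $E[\lambda_W(t)]\le c$ and $E[(\lambda_W(t)-\beta)^+]\le\eta$. Then, with $a=E[a_W]$,
\[
\sum_{t=1}^TE[S_W(t)]\ge\frac{a^2L}{2c}+\frac{aL}{2\beta}-\frac{T\eta}{\beta}.
\]
\end{lemma}

\begin{IEEEproof}
Extend $\lambda_w$ and $S_w$ to the real interval $(0,T]$ by rounding the argument up. Put
\[
\Lambda_w(s)=\int_0^s\lambda_w,\qquad u_w(s)=\big(a_w-\Lambda_w(s)/L\big)^+.
\]
By \eqref{eq:i} we have $0\le u_w\le S_w\le1$. We bound the integrals of $u_w$ and of $S_w-u_w$ separately.

Averaging \eqref{eq:ii} gives $aL\le cT$. Hence, by Jensen's inequality,
\begin{equation}\label{eq:part1}
E\int_0^Tu_W\ge\int_0^T(a-cs/L)^+ds=\frac{a^2L}{2c}.
\end{equation}
Next, the substitution $z=\Lambda_w(s)$ gives
\[
\int_0^T\lambda_wu_w\le\int_0^\infty(a_w-z/L)^+dz=\frac{La_w^2}{2}\le\frac{La_w}{2}.
\]
Subtract this from \eqref{eq:ii} and average. Since $0\le S_w-u_w\le1$,
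\begin{align*}
\frac{aL}{2}&\le E\int_0^T\lambda_W(S_W-u_W)\\
&\le\beta\,E\int_0^T(S_W-u_W)+T\eta.
\end{align*}
Dividing by $\beta$ and adding \eqref{eq:part1} proves the lemma.
\end{IEEEproof}

Now fix a code and positive integers $b$ and $T$. Let $Y(t)$ be the $t$-th block of $b$ consecutive outputs. Let $P^t_w$ be its law given $W=w$, and $Q^{j,t}_w$ its law given only $W_{>j}=w_{>j}$. Neither law is conditioned on the receiver still listening. Define
\begin{align*}
\lambda_w(t)&=\sum_j\nu_jD(P^t_w\|Q^{j,t}_w),\\
S_w(t)&=\Pr\big(N>b(t-1)\,|\,W=w\big).
\end{align*}
We have $\lambda_w(t)\le L$, because $Q^{j,t}_w\ge e^{-L_j}P^t_w$. Also,
\begin{equation}\label{eq:round}
b\sum_{t=1}^TE[S_W(t)]\le b\,E\lceil N/b\rceil\le E[N]+b-1.
\end{equation}

The second lemma supplies \eqref{eq:i} and \eqref{eq:ii}. For use in Section VI, it allows the decoder to output a list of at most $\ell$ tuples, $P_e$ being the probability that $W$ is not on the list. An ordinary decoder has $\ell=1$.

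\begin{lemma}\label{lem:need}
If $L>0$, there are numbers $a_w\in[0,1]$ that satisfy \eqref{eq:i} and \eqref{eq:ii}, with
\[
E[a_W]\ge1-P_e-\frac{E[N]}{bT}-\frac{\log(2+2\ell)}{L}.
\]
\end{lemma}

\begin{IEEEproof}
Let $P_w=\prod_{t\le T}P^t_w$, which is the law of the first $T$ blocks given $W=w$, and let $Q^j_w=\prod_{t\le T}Q^{j,t}_w$. Let $\mathcal{E}_w$ be the event that $N\le bT$ and $w$ is on the list. Put
\[
z^j_w=\log\big(1+e^{L_j}Q^j_w(\mathcal{E}_w)\big).
\]
The law $Q^j_w$ depends only on $w_{>j}$, so $\sum_{w_{\le j}}Q^j_w(\mathcal{E}_w)\le\ell$. By concavity, $E[z^j_W]\le\log(1+\ell)$.

For any event $\mathcal{E}$, data processing gives $D(P\|Q)\ge P(\mathcal{E})\log(1/Q(\mathcal{E}))-\log2$. Therefore, if an observation determines an event $\mathcal{E}\subseteq\mathcal{E}_w$, the divergence between its laws under $P_w$ and $Q^j_w$ is at least
\begin{equation}\label{eq:dp}
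P_w(\mathcal{E})L_j-z^j_w-\log2.
\end{equation}

We use this twice. The first $t-1$ blocks determine the event $\mathcal{E}_w\cap\{N\le b(t-1)\}$, whose probability under $P_w$ is at least $P_w(\mathcal{E}_w)-S_w(t)$. Their divergence is $\sum_{s<t}D(P^s_w\|Q^{j,s}_w)$. The first $\min(\lceil N/b\rceil,T)$ blocks determine $\mathcal{E}_w$ itself. The blocks are independent under both laws, so by the chain rule the divergence of this stopped sequence is $\sum_{s\le T}S_w(s)D(P^s_w\|Q^{j,s}_w)$.

Averaging \eqref{eq:dp} with the weights $\nu_j$, we obtain \eqref{eq:i} and \eqref{eq:ii} for
\[
a_w=\Big(P_w(\mathcal{E}_w)-\frac{\log2+\sum_j\nu_jz^j_w}{L}\Big)^+,
\]
both being trivial when $a_w=0$. Finally, the average of $P_w(\mathcal{E}_w)$ is at least $1-P_e-\Pr(N>bT)$, and Markov's inequality completes the proof.
\end{IEEEproof}

The third lemma limits the speed of service. A subscript $\A$ indicates conditioning on the event $W\in\A$, which leaves the channel law unchanged. We write $X(i)$ for the input tuple at time $i$.

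\begin{lemma}\label{lem:speed}
For every $t$, with the sum taken over the times $i$ of block $t$,
\begin{equation}\label{eq:avg}
E[\lambda_W(t)]\le\sum_iF(P_{X(i)})\le bC.
\end{equation}
For every set $\A$ of message tuples with probability $p>0$,
\begin{align}
E_\A[\lambda_W(t)]&\le\sum_j\nu_jI_\A(W_{\le j};Y(t)|W_{>j})+\log\frac1p\label{eq:cond1}\\
&\le bB+K\log\frac1p.\label{eq:cond2}
\end{align}
\end{lemma}

\begin{IEEEproof}
We have $E[\lambda_W(t)]=\sum_j\nu_jI(W_{\le j};Y(t)|W_{>j})$. The usual single letter bound for a memoryless channel gives \eqref{eq:avg}, since $X(i)$ has a product law.

For every set $J$ of users, $H_\A(W)=\log|\A|$ implies
\begin{equation}\label{eq:ent}
H_\A(W_J|W_{J^c})\ge\sum_{k\in J}\log M_k-\log\frac1p.
\end{equation}
Let $\tilde Q_w$ be the law of $Y(t)$ given $W\in\A$ and $W_{>j}=w_{>j}$. Then
\begin{align*}
E_\A[D(P^t_W\|Q^{j,t}_W)]&=I_\A(W_{\le j};Y(t)|W_{>j})\\
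&\quad+E_\A[D(\tilde Q_W\|Q^{j,t}_W)].
\end{align*}
By data processing, the last term is at most $L_j-H_\A(W_{\le j}|W_{>j})$, and by \eqref{eq:ent} this is at most $\log(1/p)$. This proves \eqref{eq:cond1}.

By the chain rule,
\begin{align*}
&I_\A(W_{\le j};Y(t)|W_{>j})=\sum_{k\le j}I_\A(W_k;Y(t)|W_{>k})\\
&\le\sum_{k\le j}\big[I_\A(W_k;Y(t)|W_{-k})+I_\A(W_k;W_{<k}|W_{>k})\big].
\end{align*}
The first term in the bracket is at most $bC_k$. The second vanishes for $k=1$, and otherwise it is at most $\log(1/p)$ by \eqref{eq:ent}. As $\sum_j\nu_j\sum_{k\le j}C_k=B$, we obtain \eqref{eq:cond2}.
\end{IEEEproof}

No alphabet size appears in these lemmas, and none appears in the resulting bound.

\begin{theorem}\label{th:outer}
\emph{(Outer bound)} Every variable length code with $L\ge3$ satisfies
\[
E[N]\ge\frac L2\Big(\frac{(1-P_e)^2}{C}+\frac{1-P_e}{B}\Big)-\frac{4K\sqrt L\log L}{C}.
\]
\end{theorem}

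\begin{IEEEproof}
Since $B\ge C$, we may assume that $E[N]\le L/C$. Choose
\[
b=\lceil\sqrt L/C\rceil,\qquad T=\lceil L\rceil,\qquad\beta=bB+K\log T.
\]
Lemma \ref{lem:need} gives
\[
a\ge1-P_e-\frac1{\sqrt L}-\frac{\log4}{L}\ge1-P_e-\frac2{\sqrt L}.
\]
If the set $\A=\{w:\lambda_w(t)>\beta\}$ has probability $p>0$, then by \eqref{eq:cond2}
\[
E[(\lambda_W(t)-\beta)^+]\le Kp\log\frac1{pT}\le\frac KT.
\]
Thus Lemma \ref{lem:sched} applies with $c=bC$ and $\eta=K/T$. Together with \eqref{eq:round}, it yields
\[
E[N]\ge\frac{a^2L}{2C}+\frac b\beta\cdot\frac{aL}{2}-\frac{bK}{\beta}-\frac{\sqrt L}{C}.
\]
Here $a^2\ge(1-P_e)^2-4/\sqrt L$. Since $bB\ge\sqrt L$, we also have
\[
\frac1B\Big(1-\frac{K\log T}{\sqrt L}\Big)\le\frac b\beta\le\frac1C.
\]
So $E[N]$ falls short of the main term of the theorem by at most
\[
\frac1C\Big(4\sqrt L+K+\frac K2\sqrt L\log T\Big).
\]
For $K\ge2$ and $L\ge3$, the expression in parentheses is at most $4K\sqrt L\log L$.
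\end{IEEEproof}

The bound is convex in $P_e$. By conditioning, it therefore remains true when the transmitters and the receiver share randomness that is independent of the messages.

\begin{corollary}\label{cor:outer}
Every $R\in\mathcal{C}^\infty_\epsilon$ satisfies
\[
\sum_k\mu_kR_k\le\frac{2}{(1-\epsilon)^2/C+(1-\epsilon)/B}.
\]
In particular, $\mathcal{C}^\infty_0\subseteq\frac{2K}{K+1}\Rmac$.
\end{corollary}

\begin{IEEEproof}
Long codes with rates at least $R\ne0$ have $L\to\infty$, so the inequality follows from Theorem \ref{th:outer}. For $\epsilon=0$, \eqref{eq:CB} bounds its right side by $2KC/(K+1)$. The region $\Rmac$ is compact, convex and closed under lowering rates, so it is determined by its weighted sums with positive weights.
\end{IEEEproof}

\section{Comments on the Outer Region}
Theorem \ref{th:outer} says little about small codes, such as the one in the introduction. Its first term, however, has a counterpart for all sizes. That counterpart also covers separate decoding times, as in \cite{Musy}.

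\begin{theorem}\label{th:two}
Let each $W_k$ be decoded at its own stopping time $N_k$, and let $P_e\le1/2$ be the probability that some decision is wrong. Suppose that $L>0$ and that $\epsilon'=P_e+h(P_e)/\log2$ is at most $1$. Then
\[
\sum_k\frac{\mu_k\log M_k}{L}\,E[N_k]\ge(1-\epsilon')^2\frac{L}{2C}.
\]
In particular, $\mathcal{C}\subseteq2\Rmac$ for every number of users.
\end{theorem}

\begin{IEEEproof}
Fix $n\ge0$. Fano's argument, applied to the event that $N_k\le n$ and $W_k$ is decoded wrongly, gives
\[
H(W_k|Y^n)\le\big(\Pr(N_k>n)+\epsilon'\big)\log M_k.
\]
The messages are independent, so
\[
\sum_k\mu_kI(W_k;Y^n)\le\sum_j\nu_jI(W_{\le j};Y^n|W_{>j})\le nC.
\]
Combining the two inequalities,
\[
\sum_k\frac{\mu_k\log M_k}{L}\Pr(N_k>n)\ge\Big(1-\epsilon'-\frac{nC}{L}\Big)^+.
\]
Now sum over $n\ge0$, and bound the sum on the right from below by the corresponding integral. The last claim is the case $N_k=N$, $P_e\to0$.
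\end{IEEEproof}

When a finite channel is fixed and the code grows, the speed limit $B$ can be lowered to $C$. The next lemma is proved in the Appendix, by combining Lemma \ref{lem:sched} with Dueck's wringing argument \cite{Dueck81}.

\begin{lemma}\label{lem:finite}
On a finite channel, consider a sequence of codes with $L\to\infty$, $P_e\to0$ and bounded list size. Suppose that $F(P_{X(i)})\le C'$ for all these codes and all $i$, where $0<C'\le C$. Then
\[
\liminf\frac{E[N]}{L}\ge\frac12\Big(\frac1{C'}+\frac1C\Big).
\]
\end{lemma}

For $C'=C$ this is also a consequence of the strong converse \cite{Dueck81,Ahl82}. The case $C'<C$ will be needed in Section VI. Let $\mathcal{Z}$ be the closure of the set of tuples that are dominated by the rates of some zero-error variable length code.

\begin{theorem}\label{th:finite}
For a finite channel, $\mathcal{C}^\infty_0=\Rmac$ and $\mathcal{C}=\Rmac\cup\mathcal{Z}$. If all transition probabilities are positive, then $\mathcal{C}=\Rmac$.
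\end{theorem}

\begin{IEEEproof}
Take codes with $P_e\to0$ and rates at least $R\ne0$. If $\prod_kM_k$ is unbounded, as it is for long codes, then Lemma \ref{lem:finite} with $C'=C$ applies along a subsequence, for all positive weights. Hence $R\in\Rmac$.

Otherwise we may assume that the $M_k$ are constant. All the codes then have
\[
E[N]\le n_0=\min_{k:R_k>0}\frac{\log M_k}{R_k}.
\]
A code is specified by countably many choices from finite sets: its input letters, and its action after each finite output string. By a diagonal argument, there is a limit code and a subsequence that, for each $n$, eventually agrees with it up to time $n$. The limit code has $E[\min(N,n)]\le n_0$ and $\Pr(N\le n,\hat W\ne W)=0$ for all $n$. It is thus a zero-error code with $E[N]\le n_0$, and $R\in\mathcal{Z}$.

The reverse inclusions are immediate. If all transition probabilities are positive, no output string excludes any message, and so $\mathcal{Z}=\{0\}$.
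\end{IEEEproof}

\section{Achievability and Coding Schemes}
From now on all weights equal $1$, so that $C$ is the sum capacity. In each scheme of this section, the channel lets a fraction of the message tuples through, and the transmitters sweep this fraction over all tuples without repetition.

\subsection{The ternary channel}\label{sec:tern}
We first complete the example of the introduction. For independent inputs, let $r_x=\Pr(X_1=x)\Pr(X_2=x)$ and $r=\sum_xr_x$. By the Cauchy--Schwarz inequality, $\sum_x\sqrt{r_x}\le1$. The tangent to $-z\log z$ at $z=1/2$ gives
\[
-(1-r)\log(1-r)\le\log2-\tfrac12+r\log\tfrac e2.
\]
Using also $\log z\le\frac2e\sqrt z$, we get
\begin{align*}
H(Y)&\le\log2-\tfrac12+\sum_xr_x\log\frac{e}{2r_x}\\
&\le\log2-\tfrac12+\sqrt{2/e}<1.051.
\end{align*}
So $C<1.051$ nats, whereas the code of the introduction has sum rate $\log3>1.098$ nats. Thus $\mathcal{C}\ne\Rmac$.

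This contradicts \cite[Th.~3]{Musy} at $r_1=r_2=1$. The proof given there lets the expected decoding times tend to infinity, and its author warns that zero-error codes may escape this step.%
\footnote{The concatenation argument of \cite[Sec.~I]{Musy} does not apply either. To start their next codewords the transmitters would have to know $N$, so the concatenated code is a code with feedback.}

\subsection{Finite channels with nearly the largest gain}
The next channels erase their input according to a random table. This device was used by Noorzad, Effros, Langberg and Ho \cite{NELH14} to show a large benefit from cooperation. Yao and Jafar \cite{YJ26} use an algebraic channel of a similar kind for non-signaling assistance. Our transmitters have no such help.

Fix $K$, let $m$ be a large integer, let $\F$ be the field with $2^m$ elements, and put $s=m^5$. Call a law on $\F^m$ {\em spread} if it gives no point a mass greater than $1/s$.

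\begin{lemma}\label{lem:color}
For all large $m$ there is a coloring $\chi:(\F^m)^K\to\{1,\dots,K\}$ such that, under every product law with at least two spread factors, each color has probability at most $1/K+1/m$.
\end{lemma}

\begin{IEEEproof}
A spread law is a mixture of uniform laws on sets of size $s$, and any law is a mixture of point masses. So it suffices to consider boxes with two sides of size $s$ and all other sides of size one. There are at most $K^22^{m^2(K+2s)}$ such boxes. Choose the colors independently and uniformly. By Hoeffding's inequality, a given color exceeds its allowance in a given box with probability at most $e^{-2s^2/m^2}$. The union bound
\[
K^3\,2^{m^2(K+2m^5)}e^{-2m^8}
\]
tends to zero.
\end{IEEEproof}

Define a finite channel $V_m$ as follows. Transmitter $k$ inputs a vector $v_k\in\F^m$, and the first transmitter also inputs a tag $\tau\in\{1,\dots,K\}$. The channel draws $G$ uniformly from $\F^m$ and outputs $(G,\chi(v),Z)$, where
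\[
Z=\begin{cases}(\langle G,v_1\rangle,\dots,\langle G,v_K\rangle)&\text{if }\chi(v)=\tau,\\ \text{an erasure}&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:cap}
The sum capacity of $V_m$ is at most a number $c_m$ with $m\log2\le c_m\le m\log2+O(\log m)$.
\end{lemma}

\begin{IEEEproof}
For independent inputs, $I(X;Y)\le\log K+H(Z|G)$. Call an input letter {\em heavy} if its probability exceeds $s^{-2}$. Let $U_k=X_k$ if $X_k$ is heavy. Otherwise let $U_k$ be a fixed symbol, joined with the tag when $k=1$, and call this value of $U_k$ {\em light}. Each $U_k$ takes at most $s^2+K$ values. Given $U=(U_1,\dots,U_K)$, the inputs are independent and the tag is known.

Call a light value {\em rare} if its probability is below $1/s$. Given a light value that is not rare, $v_k$ has a spread law. There are three cases for $U=u$.
\begin{enumerate}
\item Some $u_k$ is rare. This has total probability at most $2K/s$, and always $H(Z|G,U=u)\le(Km+1)\log2$.
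\item No $u_k$ is rare and at most one is light. Given $G$, the variable $Z$ takes at most $2^m+1$ values, so $H(Z|G,U=u)\le(m+1)\log2$.
\item No $u_k$ is rare and at least two are light. By Lemma \ref{lem:color}, $Z$ is unerased with probability at most $1/K+1/m$, so $H(Z|G,U=u)\le(1+m+K)\log2$.
\end{enumerate}
Since $H(Z|G)\le H(U)+H(Z|G,U)$, we may take
\begin{align*}
c_m&=\log K+K\log(s^2+K)\\
&\quad+\big(m+K+1+\tfrac{2K}{s}(Km+1)\big)\log2.
\end{align*}
\end{IEEEproof}

\begin{theorem}\label{th:Vm}
For fixed $K$ and $m\to\infty$, the finite channel $V_m$ has a zero-error code with $L=Km^2\log2$ whose sum rate is at least $\big(\frac{2K}{K+1}-o(1)\big)$ times the sum capacity.
\end{theorem}

\begin{IEEEproof}
Let $W_k$ be uniform on $\F^m$, and let transmitter $k$ always send $v_k=W_k$. Divide time into epochs of $n=m$ channel uses. The tag is constant within an epoch and runs cyclically through $1,\dots,K$. The receiver stops as soon as the vectors $G$ that came with an unerased $Z$ span $\F^m$. It then finds all the messages by solving linear equations, without error.

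For a tuple $w$, the unerased epochs are those numbered $\chi(w),\chi(w)+K,\dots$. Independently, each of them fails to supply a spanning set with a probability $\rho\le\sum_{i=1}^m2^{-mi}$. Hence
\begin{equation}\label{eq:time}
E[N|W=w]\le n\Big(\chi(w)+\frac{K\rho}{1-\rho}\Big).
\end{equation}
By Lemma \ref{lem:color}, each value of $\chi(W)$ has probability $1/K+O(1/m)$. Therefore $E[N]\le m\big(\frac{K+1}{2}+o(1)\big)$, and Lemma \ref{lem:cap} gives the claim.
\end{IEEEproof}

So Theorem \ref{th:outer} is asymptotically tight within the class of finite channels. Letting $K$ grow, we also see that no constant smaller than $2$ can replace the one in $\mathcal{C}\subseteq2\Rmac$.

For $K=2$ these codes have $I(W;Y^N)=2m^2\log2$, while $E[N]C+\log(eE[N])\le(\frac32+o(1))m^2\log2$. The third inequality of \cite[Lemma~1]{Musy} therefore fails by a constant factor. Its proof takes the inputs at time $i$ to be independent given $N\ge i$, which they need not be.

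\subsection{One channel that meets the outer bound}
We now merge the channels $V_m$ into a single channel, on which the gain persists as the codes grow. By Theorem \ref{th:finite}, such a channel cannot be finite.

\begin{theorem}\label{th:V}
For every $K$ there is a memoryless channel with countable alphabets, $C=1$ and $B=K$, such that for each $r\in\{1,\dots,K\}$ and $\epsilon=1-r/K$,
\[
\max_{R\in\mathcal{C}^\infty_\epsilon}\sum_kR_k=\frac{2K^2}{r(r+1)}.
\]
This is equality in Corollary \ref{cor:outer}. For $\epsilon=0$ the value is $2K/(K+1)$, and it is approached by long zero-error codes.
\end{theorem}

\begin{IEEEproof}
Let $m$ range over the powers of two beyond a large threshold, and put $\delta_m=1/(c_m+2)$, so that $\sum_m\delta_m\le1$. Each input alphabet is the disjoint union of the corresponding alphabets of the $V_m$. At each use, independently of the inputs, the channel draws a state $\Sigma$, equal to $m$ with probability $\delta_m$ and to $0$ with the remaining probability. It outputs $\Sigma$. If $\Sigma=m$ and all inputs belong to $V_m$, it also gives an output of $V_m$.

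Take independent inputs, and let $\pi_m$ be the probability that all of them belong to $V_m$. Given this event they are still independent. By Lemma \ref{lem:cap} and the inequality $h(\pi)\le2\sqrt\pi$,
\[
I(X;Y)\le\sum_m\delta_m\big(h(\pi_m)+\pi_mc_m\big)\le\sum_m\sqrt{\pi_m}\le1.
\]
The last step is the Cauchy--Schwarz inequality for the first two users. So $0<C\le1$, and $B\le K$ by \eqref{eq:CB}.

Use the code of Theorem \ref{th:Vm}, with epochs of length
\[
n=\lceil(m+m^{2/3})/\delta_m\rceil=(1+o(1))\,m^2\log2.
\]
By Chebyshev's inequality, the state equals $m$ at least $m$ times in an epoch, except with probability $O(m^{-1/3})$. Hence \eqref{eq:time} holds with $\rho\to0$.

The receiver learns $\chi(W)$ the first time that $\Sigma=m$, which takes $1/\delta_m=o(n)$ uses on average. If $\chi(W)>r$, let it stop at once and guess. Otherwise it proceeds as before. Then $P_e\le\Pr(\chi(W)>r)$, which tends to $\epsilon$ and is zero for $r=K$. Moreover,
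\[
E[N]\le n\Big(\frac{r(r+1)}{2K}+o(1)\Big),\qquad L=(1+o(1))Kn.
\]
The codes are long, because $N\ge m$ whenever $\chi(W)\le r$. So $\mathcal{C}^\infty_\epsilon$ contains a tuple with sum $2K^2/(r(r+1))$.

This is the value of the bound of Corollary \ref{cor:outer} at $C=1$ and $B=K$. That bound increases strictly with $C$ and with $B$. Hence $C=1$, $B=K$, and equality holds.
\end{IEEEproof}

\section{Variable Length Codes without Agreement}
In this section the channel is finite, the input alphabets coincide, and all transmitters use the same deterministic encoder. The messages are independent and uniform on one set. The receiver need only find them up to order, so its decision is a list of at most $K!$ tuples. Let
\[
\Cid=\max I(X_1,\dots,X_K;Y),
\]
where the maximum is over independent and identically distributed inputs. We have $0<\Cid\le C$. By Fano's inequality, long block codes with vanishing error cannot exceed the sum rate $\Cid$. The rates derived in \cite[Sec.~VI]{Musy} obey the same limit when the random codebooks are drawn from a common law.

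Let $\Cvl$ be the supremum of the sum rates achieved by variable length codes of this kind with $P_e\to0$ and $E[N]\to\infty$.

\subsection{The largest gain}
Per nat, a block code needs a time of at least $1/\Cid$ without agreement, and $1/C$ with it. The next theorem says that a stopping rule saves at most half of the difference, and can save nearly half.

\begin{theorem}\label{th:id}
On every finite channel,
\begin{equation}\label{eq:id}
\Cvl\le\frac{2}{1/\Cid+1/C}.
\end{equation}
For each integer $\kappa\ge2$ there are $K$-user channels with $4\kappa$ input letters such that, as $K\to\infty$,
\[
\frac{C}{\Cid}\to\kappa,\qquad\frac{\Cvl}{\Cid}\to\frac{2\kappa}{\kappa+1}.
\]
Hence the supremum of $\Cvl/\Cid$, over all $K$ and all finite channels, is $2$.
\end{theorem}

\begin{IEEEproof}
At each time the inputs are independent and identically distributed. So \eqref{eq:id} follows from Lemma \ref{lem:finite} with $C'=\Cid$.

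For the second claim, let the input of user $k$ be $(\theta_k,\tau_k,z_k)\in\{0,1\}\times\mathbb{Z}_\kappa\times\{0,1\}$, and put $\Theta=\sum_k\theta_k$. The channel is {\em open} if $K/4\le\Theta\le3K/4$ and every $\tau_k$ equals $\Theta$ modulo $\kappa$. It outputs $(z_1,\dots,z_K)$ when open, and an erasure otherwise. Clearly $C\le(K+1)\log2$.

Take independent and identically distributed inputs. Given that all tags equal some $\tau$, the sum $\Theta$ is binomial with some parameter $q$. If $q\notin[1/8,7/8]$, then $\Theta\in[K/4,3K/4]$ with probability at most $e^{-K/32}$. If $q\in[1/8,7/8]$, Fourier inversion on $\mathbb{Z}_\kappa$ gives
\[
\Big|\Pr(\Theta\equiv\tau)-\frac1\kappa\Big|\le\max_{\omega^\kappa=1,\ \omega\ne1}|1-q+q\omega|^K,
\]
which tends to zero uniformly in $q$. So the channel is open with probability at most $1/\kappa+o(1)$, and $\Cid\le(1/\kappa+o(1))K\log2$.

Now let each message consist of $n$ bits. The code has $n$ rounds, and in round $i$ each transmitter sets $\theta$ equal to its $i$-th bit. A round has $\kappa$ epochs of length $n$, one for each tag. In every epoch each transmitter sends its whole message in the coordinate $z$. The receiver stops after the first open epoch, and gives up if there is none.

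The values of $\Theta$ in different rounds are independent. A round has no open epoch with probability at most $2e^{-K/8}$, so for large $K$ we have $P_e\to0$ as $n\to\infty$. As $K\to\infty$, the position of the open epoch within a round becomes uniform. Thus $E[N]\le n\big(\frac{\kappa+1}{2}+o(1)\big)$, uniformly in $n$, and
\[
\Cvl\ge\Big(\frac{2}{\kappa+1}-o(1)\Big)K\log2.
\]
By \eqref{eq:id}, the three estimates on $C$, $\Cid$ and $\Cvl$ must all be asymptotic equalities.
\end{IEEEproof}

\subsection{The collision channel}
The gain is present with two users on the slotted collision channel \cite{MM85}, taken here with a common clock. An input is either a packet of $d$ bits or silence. If exactly one user is active, the output is its packet. Otherwise the output reports silence or a collision. If each user is active with probability $q$, a packet gets through with probability $2q(1-q)\le1/2$. Therefore
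\[
\Cid\le d/2+\log_23\ \text{ bits}.
\]

\begin{theorem}\label{th:coll}
On the two-user collision channel with $d\ge2$, we have $\Cvl\ge6d/11$ bits. In particular, $\Cvl>\Cid$ for $d\ge35$.
\end{theorem}

\begin{IEEEproof}
A message is a pair $(u,u')$ of strings of $n$ packets each. The code has $n$ rounds. In round $i$, a transmitter takes the $i$-th pair of bits of its message as a label $(\theta,\theta')$. A round has three stages, and a stage has two slots of $n+1$ channel uses.

In each stage a transmitter is active in exactly one slot. This slot is selected by $\theta$ in the first stage, by $\theta'$ in the second, and by $\theta\oplus\theta'$ in the third. In its slot the transmitter sends one packet containing its label, followed by $u$, $u'$ and $u\oplus u'$ in the three stages respectively.

If the two labels differ, exactly two stages are free of collisions. The labels tell the receiver which strings belong together, and any two of $u,u',u\oplus u'$ determine a message. The receiver stops after the second stage without collision. If the labels are equal it waits for the next round, and after $n$ rounds it gives up. So $P_e\le4^{-n}$.

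With probability $1/4$ the labels differ in both bits, and the receiver stops after four slots. Otherwise the round takes six slots. The rounds are independent and each succeeds with probability $3/4$. Hence
\[
E[N]\le\frac43\Big(\frac14\cdot4+\frac34\cdot6\Big)(n+1)=\frac{22}{3}(n+1).
\]
The two messages carry $4nd$ bits, and letting $n\to\infty$ gives the rate $6d/11$. Finally, $6d/11-d/2=d/22$ exceeds $\log_23$ for $d\ge35$.
\end{IEEEproof}

The scheme correlates the choices of a transmitter over time, so that a collision in one stage makes a collision in the next less harmful than a fresh random choice would. Strategies with memory are known to help identical agents in rendezvous search \cite{AW90}, and in contention resolution with individual acknowledgments \cite{Wang21}. Here the transmitters hear nothing at all.

\section{Concluding Remarks}
For large messages, vanishing error and a common decoding time, the largest gain of variable length coding over a $K$-user memoryless channel is $2K/(K+1)$. It arises from the dependence between the inputs that the stopping rule creates, and does not require the messages to be decoded at different times.

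Three questions remain open. First, for fixed $K$ and codes of unrestricted size, Theorems \ref{th:two} and \ref{th:Vm} place the largest gain between $2K/(K+1)$ and $2$. We do not know whether a small zero-error code can exceed the first value. Second, with separate decoding times we have proved only the analogue of the first term of Theorem \ref{th:outer}. Third, on the two-user collision channel with long packets, Theorems \ref{th:id} and \ref{th:coll} place the best throughput of identical encoders between $6/11$ and $2/3$ packets per channel use, and we have not determined its value.

\appendix[Proof of Lemma \ref{lem:finite}]
Fix $\delta>0$. We first show that
\begin{equation}\label{eq:wring}
\Pr\big(\lambda_W(t)>b(C+\delta)\big)\to0\quad\text{as }b\to\infty,
\end{equation}
uniformly over codes and over $t$.

For a $K$-tuple $Z$ of random variables, put $\Delta(Z|U)=\sum_kH(Z_k|U)-H(Z|U)$, and write $\Delta(Z)$ when there is no conditioning. As functions of the law of one input tuple, $F$ and $\Delta$ are continuous on a compact set, and $F\le C$ wherever $\Delta=0$. So there is a constant $\gamma>0$ such that, for all input laws,
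\begin{equation}\label{eq:compact}
F\le C+\delta/3+\gamma\Delta.
\end{equation}
Put $\sigma=\delta/(3\gamma)$.

Fix $p_0>0$, and suppose that the set $\A=\{w:\lambda_w(t)>b(C+\delta)\}$ has probability at least $p_0$. Let $\mathbf{X}$ be the $K$-tuple of input sequences in block $t$. The quantity $\Delta_\A(\mathbf{X})$ is the least divergence of the conditional law of $\mathbf{X}$ from a product law. The unconditional law is a product, so $\Delta_\A(\mathbf{X})\le\log(1/p_0)$. For each time $i$ of the block and each $U$, the chain rule gives
\[
\Delta_\A(\mathbf{X}|U)\ge\Delta_\A(X(i)|U)+\Delta_\A(\mathbf{X}|U,X(i)).
\]
Start with $U$ empty. As long as some $i$ has $\Delta_\A(X(i)|U)>\sigma$, append $X(i)$ to $U$. This ends after at most $\sigma^{-1}\log(1/p_0)$ steps. So $H_\A(U)$ is bounded independently of $b$, of $t$ and of the code.

The variable $U$ is a function of $W$. By memorylessness,
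\[
\sum_j\nu_jI_\A(W_{\le j};Y(t)|W_{>j})\le H_\A(U)+\sum_iE_\A[F(P_{i,U})],
\]
where $P_{i,u}$ is the law of $X(i)$ given $W\in\A$ and $U=u$. By \eqref{eq:compact}, each term of the last sum is at most $C+2\delta/3$. Then \eqref{eq:cond1} gives
\[
E_\A[\lambda_W(t)]\le b(C+2\delta/3)+O(1).
\]
For large $b$ this contradicts the definition of $\A$, which proves \eqref{eq:wring}.

Now consider the sequence of codes in the lemma. Those with $E[N]>L/C'$ already satisfy the bound, so assume that $E[N]\le L/C'$. Choose
\[
b=\lceil\delta L\rceil,\qquad T=\lceil\delta^{-2}\rceil,\qquad\beta=b(C+\delta).
\]
Lemma \ref{lem:need} gives $a\ge1-\delta/C'-o(1)$. By \eqref{eq:avg} we may take $c=bC'$. By \eqref{eq:wring} and $\lambda_w(t)\le L$, we may take $\eta=o(L)$. Lemma \ref{lem:sched} and \eqref{eq:round} then yield
\[
\frac{E[N]}{L}\ge\frac{a^2}{2C'}+\frac{a}{2(C+\delta)}-\delta-o(1).
\]
Letting $L\to\infty$ and then $\delta\to0$ completes the proof.

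\end{document}
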